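# Identifying Learnwares Privately: Minimax Rates via Hybrid Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware market recommends trained models from a specification that the user computes once, privately, and without seeing the models. Specifications have been built from fixed kernels and from feature maps trained on the user's data, but how well the best one can perform has been unknown. We answer this question under differential privacy, for a known input distribution and arbitrary labels. Take any class of linear heads on sub-Gaussian features, or any class of bounded-degree polynomials of Gaussian inputs. Up to logarithmic factors and an additive $n^{-1/2}$, the minimax regret of identification from $n$ records is $\max_{k\le n}\sqrt{k/n}\,h_{k,nk}$. Here $h_{k,d}$ is the error of approximating the class by $2^k$ translates of one $d$-dimensional subspace. The rate is attained by privately trained predictors together with noisy conditional mean embeddings in *fixed* feature spaces. The lower bound holds for every private specification, even when the market contains only two models. In particular, linear models can be identified with about the square root of their number of parameters, whereas a natural class of two-layer ReLU networks requires about as many records as parameters.

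## 1. Introduction

A learnware is a trained model packaged with a specification (Zhou, 2016; Zhou & Tan, 2024). A user describes her task by a specification of her own, and a market answers with a suitable model. The paradigm makes two promises. The user should need far fewer labels than training would take, and her records should remain private.

Both promises depend on the specification. Wu et al. (2023) build it from a mean embedding with a fixed kernel. Mao & Li (2026) propose the Reduced Neural Conditional Mean Embedding (RNCME), which first trains a feature map on the user's data and then embeds the conditional distribution of the labels. They bound the error of this embedding. The underlying question remains open: when can *any* private specification keep both promises, and what should it look like?

An example shows the difficulty. Suppose all models are linear heads on one backbone with $d$ features. A noisy mean embedding evaluates any given head from about $\sqrt d$ records, although training a head takes about $d$. Now suppose there are very many backbones. Embedding all of them requires too much noise, so one would like to learn the relevant features first. A lower bound must account for every way of doing this, and for specifications that are not embeddings at all.

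In this work, we determine the optimal regret for every model class inside a function space with light tails. Our contributions are the following:

- We introduce the *hybrid width* of a model class and prove that it determines the minimax regret up to logarithmic factors, with no dependence on the ambient dimension.
- We show that every private specification generator determines a fixed kernel. Outside the leading eigenspaces of this kernel, the generator can serve only a class small enough to be learned from the user's records.
- We construct a matching specification and compute the rates for dense, sparse, low-rank and multi-backbone heads. We also prove a lower bound for ReLU networks, and exhibit a narrower setting in which learned feature maps do help.

Section 2 sets up the problem, and Section 3 presents the results. Section 4 applies them, Section 5 discusses earlier work, and Section 6 concludes. The appendices contain the proofs.

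## 2. Preliminaries

### 2.1. Notations

Let $\mu$ be a public distribution on a standard Borel space $\mathcal X$. It represents what abundant unlabeled data reveal. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, $\|\cdot\|_p$ for the $L^p(\mu)$ norm, and $\Pi_V$ for the orthogonal projection onto $V$. The function $[u]_B$ is $u$ clipped to $[-B,B]$. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides logarithmic factors.

A *model class* $\mathcal F$ is a set of real functions with $\|f\|_4\le1$. For a dataset $D=((x_i,y_i))_{i\le n}$ with $y_i\in[-1,1]$, put

$$
\ell_D(f)=\frac1n\sum_i(f(x_i)-y_i)^2,\qquad s_D(f)=\frac1n\sum_i y_if(x_i).
$$

### 2.2. The Learnware Paradigm

**The Submitting Stage** Developers create a market $\mathcal M\subseteq\mathcal F$ of at most $N$ models. The market may inspect these models completely.

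**The Deploying Stage** The user draws $D$ from a *source*, which is any law under which $x_1,\dots,x_n$ are i.i.d. from $\mu$. The labels are unrestricted and may depend on all the inputs. She applies a randomized *generator* $\mathsf S$ with values in a standard Borel space. The generator may depend on $\mathcal F$ and $\mu$, but not on $\mathcal M$. From $\mathsf S(D)$, the market selects $\hat f\in\mathcal M$.

A *scheme* is a generator together with a selection rule. Its regret is

$$
\sup_{\text{sources},\ |\mathcal M|\le N}\ \mathbb E\Big[\ell_D(\hat f)-\min_{f\in\mathcal M}\ell_D(f)\Big].
$$

### 2.3. Differential Privacy

A generator is $(\varepsilon,\delta)$-private if $\Pr[\mathsf S(D)\in A]\le e^\varepsilon\Pr[\mathsf S(D')\in A]+\delta$ for all events $A$ and all $D,D'$ that differ in one record. Throughout, $n,N\ge2$ and $0<\delta\le1/n$. Let $\mathcal R_n(\mathcal F)$ be the infimum of the regret over $(1,\delta)$-private schemes.

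We use three standard facts about zero-concentrated differential privacy, or zCDP (McSherry & Talwar, 2007; Bun & Steinke, 2016).

1. Adding $\mathcal N(0,\Delta^2\beta^{-2}I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\beta^2/2$-zCDP.
2. For a score of sensitivity $\Delta$ on a finite set $\mathcal G$, the exponential mechanism samples with probability proportional to $\exp(\varepsilon\cdot\mathrm{score}/(2\Delta))$. It is $(\varepsilon,0)$-private and $\varepsilon^2/2$-zCDP. Its expected score is within $2\Delta\varepsilon^{-1}\ln|\mathcal G|$ of the maximum.
3. The zCDP parameters add under adaptive composition, and $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-privacy.

## 3. Optimal Private Specifications

### 3.1. The Hybrid Width

**Assumption 3.1.** The space $\mathcal H\subseteq L^2(\mu)$ is finite-dimensional, and for $p=8\ln(nN)$ and some $\Lambda\ge1$,

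$$
\|u\|_p\le\Lambda\|u\|\qquad\text{for all }u\in\mathcal H.
$$

Linear functions of isotropic sub-Gaussian features satisfy this with $\Lambda=O(\sqrt p)$. By hypercontractivity, polynomials of degree $q$ in Gaussian or uniform Boolean inputs satisfy it with $\Lambda=(p-1)^{q/2}$. We set $B=e\Lambda$, so that

$$
\mathbb E|u(x)/B|^p\le(nN)^{-8}\qquad\text{for }u\in\mathcal H,\ \|u\|\le1. \tag{1}
$$

**Definition 3.2.** For $\mathcal F\subseteq\mathcal H$, the *hybrid width* is

$$
h_{k,d}(\mathcal F)=\inf_{\mathcal C,V}\ \sup_{f\in\mathcal F}\ \min_{g\in\mathcal C}\operatorname{dist}(f-g,V),
$$

where $\mathcal C\subseteq\mathcal H$ has at most $2^k$ elements and $V\subseteq\mathcal H$ is a subspace of dimension at most $d$. We put

$$
W_n(\mathcal F)=\frac1{\sqrt n}+\max_{1\le k\le n}\sqrt{\frac kn}\;h_{k,nk}(\mathcal F).
$$

The case $d=0$ gives the entropy numbers, which govern uniform convergence. The case $k=0$ gives the Kolmogorov widths, which govern approximation by fixed features.

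### 3.2. Generating the Hybrid Specification

Let $\mathcal F\subseteq\mathcal H$ and $J=\lfloor\log_2n\rfloor$. Put $\theta_j=\sqrt{2^j/n}$ and $r_j=W_n(\mathcal F)/\theta_j$. For $0\le j\le J$, choose $\mathcal C_j,V_j$ witnessing $h_{2^j,n2^j}(\mathcal F)<r_j$. Let $c_j(f)\in\mathcal C_j$ be a best center for $f$, and let $U_j=V_0+\dots+V_j$. Starting from $c_{-1}=0$ and $\rho_{-1}=f$, define

$$
\rho_j=(I-\Pi_{U_j})(f-c_j),\qquad a_j=(I-\Pi_{U_j})(c_j-c_{j-1}),\qquad b_j=\Pi_{U_j}\rho_{j-1}. \tag{2}
$$

Then $f=\sum_j(a_j+b_j)+\rho_J$. As $f$ varies, $a_j$ takes few values and $b_j$ stays in a fixed subspace. The specification has one component for each of these parts. Let $\beta^{-2}=9(J+1)\ln(nN/\delta)$.

**The embedding.** Let $\phi_j(x)$ list an orthonormal basis of $U_j$ evaluated at $x$, and let $d_j=\dim U_j$. Let $\bar\phi_j$ be $\phi_j$ clipped to Euclidean norm $B\sqrt{d_j}$. Release

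$$
\widehat{\mathcal U}_j=\frac1n\sum_iy_i\bar\phi_j(x_i)+\mathcal N\Big(0,\frac{4B^2d_j}{n^2\beta^2}I\Big), \tag{3}
$$

viewed as an element of $U_j$. Since the features are orthonormal, this is a noisy conditional mean embedding with a linear output kernel.

**The predictor.** Let $g_j(f)=[a_j(f)/(3r_j)]_B$, $\mathcal G_j=\{\pm g_j(f):f\in\mathcal F\}$ and $T=\lceil\theta_j^{-2}\rceil$. Start from $\eta_1=0$. For $t\le T$, choose $g^t\in\mathcal G_j$ by the exponential mechanism with score $s_D(g)-\langle\eta_t,g\rangle$, sensitivity $2B/n$ and $\varepsilon=\beta/\sqrt T$. Set $\eta_{t+1}=\eta_t+\theta_jg^t$. Release $\hat\eta_j=T^{-1}\sum_{t\le T}\eta_t$.

The market returns a model minimizing $\|f\|^2-2\hat s(f)$, where

$$
\hat s(f)=\sum_{j=0}^J\Big(\langle\widehat{\mathcal U}_j,b_j(f)\rangle+3r_j\langle\hat\eta_j,g_j(f)\rangle\Big).
$$

**Proposition 3.3.** *Under Assumption 3.1, this scheme is $(1,\delta)$-private and has regret at most $C\Lambda^2\ln^3(nN/\delta)\,W_n(\mathcal F)$.*

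### 3.3. The Fixed Kernel of a Private Generator

For the converse, we run an arbitrary generator on records whose labels are fair coins, and measure how its output responds to a bias in one label. Appendix B.1 turns this response into a positive semidefinite operator $\Gamma$ on $\mathcal H$ with trace at most $2$. This is the fixed kernel of the generator.

Put $\gamma=10^{-4}$. Let $V^\theta$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue above $\gamma^3/(n\theta)^2$. These spaces increase with $\theta$, and

$$
\dim V^\theta\le2(n\theta)^2/\gamma^3. \tag{4}
$$

Let $P_\theta=\Pi_{\mathcal H}-\Pi_{V^\theta}$.

**Proposition 3.4.** *Let Assumption 3.1 hold, let $\mathcal F$ be any model class, and let $n$ exceed an absolute constant. Suppose a $(1,\delta)$-private scheme has regret at most $\alpha$ on two-model markets, where $\alpha\ge n^{-1/2}$. Let $n^{-1/2}\le\theta\le\gamma/B$ and $r=70\alpha/\theta$. Then a ball of radius $2r$ contains at most $\exp(Cn\theta^2\ln n)$ points of $P_\theta\mathcal F$ with pairwise distances above $r$.*

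### 3.4. The Minimax Regret

**Theorem 3.5.** *Under Assumption 3.1, every model class satisfies*

$$
\mathcal R_n(\mathcal F)+\frac1{\sqrt n}\ \ge\ \frac{c\,W_n(\Pi_{\mathcal H}\mathcal F)}{\Lambda+\sqrt{\ln n}},
$$

*even when markets contain only two models. If $\mathcal F\subseteq\mathcal H$, then also*

$$
\mathcal R_n(\mathcal F)\ \le\ C\Lambda^2\ln^3(nN/\delta)\,W_n(\mathcal F).
$$

No convexity, symmetry or smoothness of $\mathcal F$ is required.

*Proof Sketch.* The upper bound is Proposition 3.3, and the lower bound follows by applying Proposition 3.4 at every scale. To prove that proposition, we draw two models from a large separated set and bias the labels toward the first. Before each label, we remove from the bias the directions to which the generator is currently sensitive. The market therefore cannot detect the bias.

The danger is that an adaptive generator learns the direction of the bias, so that nothing survives the removal. We prevent this by also subtracting the posterior mean of the bias. The records then look like pure noise to anyone who does not know the two models. We generate $O(\ln n)$ consecutive datasets in this way. Their sensitive subspaces are nearly independent, so a matrix Chernoff bound shows that no direction orthogonal to $V^\theta$ is captured by many of them. In some dataset, the bias survives undetected. Appendices A and B give the full proofs.

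### 3.5. When Learned Feature Maps Help

Theorem 3.5 covers every differentially private version of RNCME, whatever its network and training objective. Such a scheme improves on Section 3.2 by at most logarithmic factors. The lower bound also applies to population risk with i.i.d. records.

**Corollary 3.6.** *Let $\delta\le1/(12n)$, and let Assumption 3.1 hold with $12n$ in place of $n$. For every $(1,\delta)$-private scheme on $n$ records, there are a two-model market and a random population of $12n$ records, with inputs i.i.d. from $\mu$, with the following property. A user who samples $n$ records i.i.d. from the population has expected excess population risk at least $cW_{12n}(\Pi_{\mathcal H}\mathcal F)/(\Lambda+\sqrt{\ln n})-n^{-1/2}$.*

The conclusion changes if the records are i.i.d. *and* their input law is exactly $\mu$. Let $x=(x^1,\dots,x^K)$ consist of $K$ independent standard Gaussian vectors in $\mathbb R^d$. The *multi-backbone class* consists of the functions $w\cdot x^j$ with $\|w\|\le1/2$ and $j\le K$.

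**Proposition 3.7.** *Let $0<\alpha<1$ and $n\ge C\alpha^{-4}\sqrt d\ln(nNK)$. For the multi-backbone class, a $(1,\delta)$-private scheme that learns its feature map has regret $\widetilde O(\alpha)$ on all i.i.d. sources with input law $\mu$.*

On general sources this class needs about $\min\{d,\sqrt{dK}\}$ records, as we show next. The advantage of learned features here thus depends on exact knowledge of the sampling process.

## 4. Applications

Inputs are standard Gaussian in this section. Appendix C contains the width computations.

### 4.1. Linear Heads

*Table 1. Minimax regret for heads of Euclidean or Frobenius norm at most $1/2$. Rates are capped at $1$ and hold up to logarithmic factors and an additive $n^{-1/2}$.*

| Model class | Regret | Critical sample size |
|---|---|---|
| All heads on $\mathbb R^d$ | $\sqrt d/n$ | $\sqrt d$ |
| $s$-sparse heads on $\mathbb R^d$ | $\min\{\sqrt{s/n},\sqrt d/n\}$ | $\min\{s,\sqrt d\}$ |
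| Rank-$r$ heads on $\mathbb R^{d\times d}$ | $\min\{\sqrt{rd/n},d/n\}$ | $d$ |
| Heads on one of $K$ backbones | $\min\{\sqrt{d/n},\sqrt{dK}/n\}$ | $\min\{d,\sqrt{dK}\}$ |

The two components of the specification can also work together. Add a dense head on $d$ features to a $1$-sparse head on $d^2$ further features. One subspace handles the first part and $O(\ln(nd))$ bits handle the second, so $W_n=\widetilde O(\sqrt d/n+n^{-1/2})$. Entropy numbers alone, or Kolmogorov widths alone, give nothing until $n$ is of order $d$.

### 4.2. ReLU Networks

**Corollary 4.1.** *Let $d\ge12$ and $m\le d$. Let $\mathcal F$ consist of the networks*

$$
f(x)=\frac1{\sqrt m}\sum_{i=1}^m\Big(\max\{\omega_i\cdot x,0\}-\frac1{\sqrt{2\pi}}\Big)
$$

*with orthonormal $\omega_1,\dots,\omega_m\in\mathbb R^d$. Then*

$$
\mathcal R_n(\mathcal F)+\frac1{\sqrt n}\ge\frac c{\ln^2n}\min\Big\{1,\sqrt{\frac{md}n},\frac{d^2}n\Big\}.
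$$

Choosing between two unseen networks with regret $o(\ln^{-2}n)$ therefore takes at least as many records as a network has weights.

## 5. Related Work

**Learnware** Wu et al. (2023) introduced reduced kernel mean embeddings as specifications, and Lei et al. (2024) studied how well they protect training data. Mao & Li (2026) introduced data-adaptive conditional embeddings, which prompted our question. These works analyze particular specifications, whereas Theorem 3.5 compares all differentially private ones.

**Private Query Release** The closest results characterize the error of releasing a given set of linear queries. Nikolov et al. (2013) treat average squared error, up to factors logarithmic in the size of the domain and the number of queries. Błasiok et al. (2019) obtain optimality at constant error under zCDP, and we borrow their use of chaining inside a mechanism. Gaussian factorization mechanisms are nearly optimal for sufficiently large datasets (Edmonds et al., 2020) and among unbiased mechanisms (Nikolov & Tang, 2024). Fingerprinting gives further lower bounds (Bun et al., 2014; Lyu & Talwar, 2024).

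Identification needs accuracy on *each* unknown query separately. This is stronger than average accuracy and can be quadratically cheaper than simultaneous accuracy. Per-query guarantees are familiar from private kernel density estimation (Wagner et al., 2023). To our knowledge, no earlier result characterizes them for general classes at small sample sizes, where biased mechanisms matter.

**Techniques** Private mean embeddings were studied by Balog et al. (2018). Our predictor follows the iterative constructions of Hardt & Rothblum (2010) and Gupta et al. (2012). The operator $\Gamma$ is analogous to the channel matrices of Acharya et al. (2020). Tracking a posterior mean under a controlled drift is in the spirit of stochastic localization (Eldan, 2013). Temlyakov (1998) combined entropy and Kolmogorov widths by letting the subspace vary, whereas Definition 3.2 translates a single subspace.

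## 6. Conclusion

For model classes in a light-tailed function space, one geometric quantity determines how well learnwares can be identified privately. A fixed embedding and a privately trained predictor at each scale are optimal up to logarithms.

The characterization needs Assumption 3.1 and a known input distribution, and our construction need not be computationally efficient. We have not determined the rate for general bounded classes, its sharp dependence on $\varepsilon$, or the general rate in the narrower setting of Proposition 3.7.

## References

Acharya, J., Canonne, C., and Tyagi, H. Inference under information constraints I. *IEEE Trans. Inf. Theory*, 2020.

Balog, M., Tolstikhin, I., and Schölkopf, B. Differentially private database release via kernel mean embeddings. *ICML*, 2018.

Błasiok, J., Bun, M., Nikolov, A., and Steinke, T. Towards instance-optimal private query release. *SODA*, 2019.

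Bun, M., Nissim, K., Stemmer, U., and Vadhan, S. Differentially private release and learning of threshold functions. *FOCS*, 2015.

Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

Edmonds, A., Nikolov, A., and Ullman, J. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

Gupta, A., Roth, A., and Ullman, J. Iterative constructions and private data release. *TCC*, 2012.

Hardt, M. and Rothblum, G. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

Lei, H.-Y., Tan, Z.-H., and Zhou, Z.-H. On the ability of developers' training data preservation of learnware. *NeurIPS*, 2024.

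Lyu, X. and Talwar, K. Fingerprinting codes meet geometry. arXiv:2412.14396, 2024.

Mao, Z.-Y. and Li, M. Identifying learnwares via reduced neural conditional mean embedding. *ICML*, 2026.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.

Meckes, E. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

Nikolov, A., Talwar, K., and Zhang, L. The geometry of differential privacy: The sparse and approximate cases. *STOC*, 2013.

Nikolov, A. and Tang, H. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.

Temlyakov, V. Nonlinear Kolmogorov widths. *Mathematical Notes*, 1998.

Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

Wagner, T., Naamad, Y., and Mishra, N. Fast private kernel density estimation via locality sensitive quantization. *ICML*, 2023.

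Wu, X.-Z., Xu, W., Liu, S., and Zhou, Z.-H. Model reuse with reduced kernel mean embedding specification. *IEEE TKDE*, 2023.

Zhou, Z.-H. Learnware: On the future of machine learning. *Front. Comput. Sci.*, 2016.

Zhou, Z.-H. and Tan, Z.-H. Learnware: Small models do big. *Sci. China Inf. Sci.*, 2024.

# A. Proof of the Upper Bound

We need two lemmas. Write $W=W_n(\mathcal F)$ and $\lambda=\ln(nN/\delta)$.

**Lemma A.1.** *The functions in (2) satisfy $f=\sum_j(a_j+b_j)+\rho_J$, with $\|a_j\|\le3r_j$, $\|b_j\|\le2r_j$ and $\|\rho_J\|\le2W$. Moreover, $d_j\le2n2^j$ and $|\mathcal G_j|\le8^{2^j}$.*

*Proof.* The spaces $U_j$ are nested, so $(I-\Pi_{U_j})\rho_{j-1}=(I-\Pi_{U_j})(f-c_{j-1})=a_j+\rho_j$. Hence $\rho_{j-1}-\rho_j=a_j+b_j$, and the sum telescopes.

We have $\|\rho_j\|\le r_j$ for all $j\ge-1$, because $r_{-1}=W\sqrt{2n}\ge1$. The norm bounds follow from $r_{j-1}=\sqrt2r_j$ and $\theta_J^2>1/2$. The dimension bound is a geometric sum. Finally, $a_j$ is determined by the pair $(c_j,c_{j-1})$. □

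**Lemma A.2.** *Let $\Delta_j=\max_{g\in\mathcal G_j}|s_D(g)-\langle\hat\eta_j,g\rangle|$. For every source, $\mathbb E\Delta_j\le CB\theta_j/\beta$.*

*Proof.* We drop the index $j$. All $g\in\mathcal G$ satisfy $\|g\|\le1$ and $|g|\le B$, and $\ln|\mathcal G|\le Cn\theta^2$. Define

$$
Z=\sup_{g\in\operatorname{conv}\mathcal G}\Big(\frac1n\sum_i|g(x_i)|-\|g\|_1\Big).
$$

Symmetrization, the contraction inequality and the maximal inequality for finite classes give $\mathbb EZ\le CB\theta$.

Let $\bar g=T^{-1}\sum_tg^t$. Whatever the labels are, $s_D(\bar g)\le\|\bar g\|+Z$. Also,

$$
\frac1T\sum_t\langle\eta_t,g^t\rangle=\frac\theta{2T}\Big(\Big\|\sum_tg^t\Big\|^2-\sum_t\|g^t\|^2\Big)\ge\frac{\theta T}2\|\bar g\|^2-\frac\theta2.
$$

The average score of the chosen functions is therefore at most $1/(2\theta T)+\theta/2+Z\le\theta+Z$.

By Fact 2, each chosen score falls short of the maximum by at most $CB\sqrt T\ln|\mathcal G|/(n\beta)\le CB\theta/\beta$ in expectation. By convexity and the symmetry of $\mathcal G$, the error $\Delta$ is at most the average of these maxima. □

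**The Proof of Proposition 3.3**

*Proof.* Each of the $2(J+1)$ released objects is $\beta^2/2$-zCDP. The total is $1/(9\lambda)$, so Fact 3 gives $(1,\delta)$-privacy.

Fix a source and a market. Let $\mathcal E$ be the event that both of the following hold:

- No vector $\phi_j(x_i)$ is clipped.
- For all $i$, all $f\in\mathcal M$ and all $u\in\{f,\rho_J(f),a_0(f),\dots,a_J(f)\}$, we have $|u(x_i)|\le B\|u\|$.

By Minkowski's inequality in $L^{p/2}$, the Euclidean length of $\phi_j$ has $L^p$ norm at most $\Lambda\sqrt{d_j}$. Markov's inequality, (1) and a union bound give $\Pr[\mathcal E^c]\le(nN)^{-4}$.

Let $\xi_j$ be the noise in (3). On $\mathcal E$, every $f\in\mathcal M$ satisfies

$$
|\hat s(f)-s_D(f)|\le\sum_j\big(3r_j\Delta_j+|\langle\xi_j,b_j(f)\rangle|\big)+2BW.
$$

By Lemma A.1, each $\langle\xi_j,b_j(f)\rangle$ is Gaussian with standard deviation at most $6BW/\beta$. Lemma A.2 and the Gaussian maximal inequality bound the expected maximum of the right side over $\mathcal M$ by $CB\lambda^{5/2}W$.

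On $\mathcal E$, each $f\in\mathcal M$ agrees with $[f]_B$ on the sample. By (1), their squared norms differ by at most $B^2(nN)^{-8}$. Hoeffding's maximal inequality then gives

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\max_{f\in\mathcal M}\Big|\frac1n\sum_if(x_i)^2-\|f\|^2\Big|\Big]\le CB^2\sqrt{\lambda/n}.
$$

Up to a term independent of $f$, the loss $\ell_D(f)$ equals $n^{-1}\sum_if(x_i)^2-2s_D(f)$. Hence $\mathcal E$ contributes at most $CB^2\lambda^{5/2}W$ to the regret.

Off $\mathcal E$, the excess loss is at most $\sum_{f\in\mathcal M}\ell_D(f)$, whose second moment is at most $(4N)^2$. By Cauchy–Schwarz, this contributes at most $4N(nN)^{-2}\le CW$. □

# B. Proof of the Lower Bound

## B.1. Constructing the Kernel

A *noise record* $z=(x,y)$ has law $\nu=\mu\times\mathrm{Unif}\{\pm1\}$. For a sequence $\sigma$ of at most $n$ records, let $M_\sigma$ be the law of the specification when $\sigma$ is completed to length $n$ by independent noise records. We write $\sigma z$ for concatenation. We fix a basis of $\mathcal H$, so that its elements are defined pointwise.

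**Lemma B.1.** *For each $\sigma$ of length less than $n$, there is an operator $\Gamma_\sigma\succeq0$ on $\mathcal H$, measurable in $\sigma$, with $\operatorname{tr}\Gamma_\sigma\le2$ and the following property. For every $u\in\mathcal H$ and every measurable function $\chi$ from specifications to $[0,1]$,*

$$
\big|\mathbb E_{z\sim\nu}[y\,u(x)M_{\sigma z}(\chi)]\big|\le\sqrt{\langle u,\Gamma_\sigma u\rangle}+\delta\|u\|.
$$

*Proof.* We have $M_\sigma=\mathbb E_{z\sim\nu}M_{\sigma z}$, so privacy gives $M_{\sigma z}(A)\le eM_\sigma(A)+\delta$ for all $A$.

Let $q(z,\cdot)$ be the density of the absolutely continuous part of $M_{\sigma z}$ with respect to $M_\sigma$, truncated at $e$. On standard Borel spaces it can be chosen jointly measurable, also in $\sigma$. The measure $M_{\sigma z}-q(z,\cdot)M_\sigma$ is positive. Its mass is $M_{\sigma z}(A)-eM_\sigma(A)\le\delta$, where $A$ is the union of the singular set and the set where the density exceeds $e$.

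Let $\psi(s)$ be the projection onto $\mathcal H$ of the function $x\mapsto\frac12\big(q((x,1),s)-q((x,-1),s)\big)$. Then $\|\psi(s)\|^2\le e^2/4\le2$. Define $\Gamma_\sigma=\mathbb E_{s\sim M_\sigma}[\psi(s)\otimes\psi(s)]$. The left side of the claim is at most $|\mathbb E_{s\sim M_\sigma}[\chi(s)\langle\psi(s),u\rangle]|+\delta\|u\|_1$, and Cauchy–Schwarz finishes the proof. □

The kernel of Section 3.3 is

$$
\Gamma=\frac1n\sum_{i=0}^{n-1}\mathbb E_{\sigma\sim\nu^i}\Gamma_\sigma.
$$

## B.2. Lemmas for the Packing Proposition

**Lemma B.2.** *Let $Q_1,\dots,Q_L$ be i.i.d. matrices with $0\preceq Q_l\preceq I$, $\mathbb EQ_l\preceq\gamma I$ and $\operatorname{tr}\mathbb EQ_l\le d$. If $L\ge\gamma^{-1}\ln(1+d/\gamma)$, then $\mathbb E\lambda_{\max}(L^{-1}\sum_lQ_l)\le3\gamma$.*

*Proof.* This is the matrix Chernoff argument in its intrinsic-dimension form. Tropp (2012, Lemma 3.4) proves that independent symmetric matrices satisfy

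$$
\mathbb E\operatorname{tr}\exp\Big(\sum_lQ_l\Big)\le\operatorname{tr}\exp\Big(\sum_l\log\mathbb Ee^{Q_l}\Big).
$$

Since $e^{Q_l}\preceq I+2Q_l$, we have $\log\mathbb Ee^{Q_l}\preceq2\mathbb EQ_l$. Subtracting $\operatorname{tr}I$ and using convexity on $[0,\gamma]$,

$$
\mathbb Ee^{\lambda_{\max}(\sum_lQ_l)}-1\le\operatorname{tr}\big(e^{2L\mathbb EQ_1}-I\big)\le\frac d\gamma\big(e^{2L\gamma}-1\big).
$$

Jensen's inequality gives $\mathbb E\lambda_{\max}(\sum_lQ_l)\le2L\gamma+\ln(1+d/\gamma)$. □

**Lemma B.3.** *Let $v_1,\dots,v_m$ lie in a Euclidean ball of radius $2$. Let $A>0$ and $\ln m\ge100(4A+1)$. There is a distribution $\pi$ on $\{1,\dots,m\}$ with all atoms at most $0.01$ such that, for $a\sim\pi$ and any jointly distributed $Z$,*

$$
\mathbb E\big\|\mathbb E[v_a\mid Z]-\mathbb Ev_a\big\|^2\le\mathrm I(a;Z)/A,
$$

*where $\mathrm I$ denotes mutual information.*

*Proof.* Let $\pi$ minimize $A\operatorname{Var}(\pi)-\operatorname{Ent}(\pi)$, where $\operatorname{Var}(\pi)=\mathbb E\|v_a-\mathbb Ev_a\|^2\le4$ and $\operatorname{Ent}$ is Shannon entropy.

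Comparison with the uniform distribution gives $\operatorname{Ent}(\pi)\ge\ln m-4A$. An atom of mass $t$ forces $\operatorname{Ent}(\pi)\le\ln2+(1-t)\ln m$, so $t\le0.01$.

Now compare $\pi$ with the posterior $\pi_Z$ and average over $Z$. This gives $A(\operatorname{Var}(\pi)-\mathbb E\operatorname{Var}(\pi_Z))\le\mathrm I(a;Z)$, which is the claim by the law of total variance. □

## B.3. The Proof of the Packing Proposition

*Proof of Proposition 3.4.* Write $P=P_\theta$, and set

$$
\tau=\frac\gamma{n\theta},\qquad L=\big\lceil\gamma^{-1}\ln(1+2n^2/\gamma^3)\big\rceil,\qquad A=\frac{64nL\theta^2}{\gamma^2}.
$$

Let $R_\sigma$ project onto the eigenvectors of $P\Gamma_\sigma P$ with eigenvalue above $\tau^2$. Its range lies in that of $P$, and $R_\sigma\preceq P\Gamma_\sigma P/\tau^2$. For a dataset $D$, let $Q(D)$ be the average of $R_\sigma$ over the prefixes of $D$ of lengths $0,\dots,n-1$. For $D\sim\nu^n$,

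$$
\mathbb EQ(D)\preceq P\Gamma P/\tau^2\preceq\gamma I,\qquad\operatorname{tr}\mathbb EQ(D)\le2n^2/\gamma^2. \tag{5}
$$

Suppose the separated set has more than $2\sqrt n\,e^{100(4A+1)}$ points. Since $n\theta^2\ge1$, a contradiction will prove the proposition.

Choose a preimage in $\mathcal F$ for each point. By pigeonholing, we find models $f_1,\dots,f_m$ among them, with $\ln m\ge100(4A+1)$, whose squared norms differ by at most $n^{-1/2}$. Apply Lemma B.3 to $v_a=Pf_a/r$, and draw $a,b$ independently from $\pi$. Put $w=f_a-f_b$ and $v=Pw/r$. Then $\|v\|\le4$. Also $\|v\|\ge1$ unless $a=b$, which has probability at most $0.01$.

**The records.** We generate $nL$ records in $L$ consecutive blocks $D_1,\dots,D_L$. At step $t$, let $Z_{<t}$ denote all earlier records, and let $\sigma$ denote the earlier records of the current block. Define

$$
\bar v_t=\mathbb E[v\mid Z_{<t}],\qquad u_t=\theta(I-R_\sigma)(v-\bar v_t),\qquad\tilde u_t=[u_t]_1.
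$$

Draw a fresh $x_t\sim\mu$, and a label $y_t\in\{\pm1\}$ with mean $\tilde u_t(x_t)$. Given $(a,b,Z_{<t})$, the new record has density $1+y\tilde u_t(x)$ with respect to $\nu$. Given $(a,b)$, the law of each block is a source.

The vector $u_t$ lies in the range of $P$, and $\|u_t\|\le8\theta\le1/B$. By (1),

$$
\|u_t-\tilde u_t\|\le\big(\mathbb E_x|u_t(x)|^p\big)^{1/2}\le n^{-4}. \tag{6}
$$

**Step 1: the records look like noise.** We have $\mathbb E[u_t\mid Z_{<t}]=0$. By (6), the law of each record given $Z_{<t}$ alone is within $n^{-4}$ of $\nu$ in total variation. Thus the law of the whole sequence is within $Ln^{-3}\le\gamma$ of $\nu^{nL}$, for $n$ above an absolute constant.

The largest eigenvalue of $L^{-1}\sum_lQ(D_l)$ lies in $[0,1]$ and depends only on the records. By (5) and Lemma B.2, its expectation is at most $4\gamma$. Therefore

$$
\frac1L\sum_l\mathbb E\langle v,Q(D_l)v\rangle\le64\gamma. \tag{7}
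$$

This holds even though $v$ and the records are dependent.

**Step 2: the posterior mean stays small.** The mutual information between $(a,b)$ and the records is at most the expected KL divergence of their conditional law from $\nu^{nL}$. By the chain rule and the bound of KL divergence by chi-square divergence, this is at most

$$
\sum_t\mathbb E\|\tilde u_t\|^2\le64nL\theta^2=\gamma^2A.
$$

Since $\mathbb Ev_a=\mathbb Ev_b$, Lemma B.3 applied to $a$ and to $b$ gives $\mathbb E\|\bar v_t\|\le2\gamma$ for all $t$.

**Step 3: one block favors $f_a$.** Define the nonnegative variables

$$
X_l=\langle v,Q(D_l)v\rangle+\frac4n\sum_{t\in\text{block }l}\|\bar v_t\|.
$$

By (7) and Step 2, some fixed $l$ has $\mathbb EX_l\le72\gamma$. Put $D=D_l$, and let sums over $t$ now range over this block. We have

$$
\frac1n\sum_t\langle w,u_t\rangle=\frac rn\sum_t\langle v,u_t\rangle\ge\theta r\big(\|v\|^2-X_l\big).
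$$

By Markov's inequality, with probability at least $0.97$ we have $a\ne b$ and the right side is at least $\theta r/2$.

Next,

$$
\ell_D(f_b)-\ell_D(f_a)=\frac2n\sum_ty_tw(x_t)+\frac1n\sum_t\big(f_b^2-f_a^2\big)(x_t).
$$

The variables $y_tw(x_t)-\langle w,\tilde u_t\rangle$ are martingale differences with variance at most $4$. By (6), $\langle w,\tilde u_t\rangle\ge\langle w,u_t\rangle-2n^{-4}$. Given $(a,b)$, the terms of the second sum are i.i.d., with mean at least $-n^{-1/2}$ and variance at most $4$.

By Chebyshev's inequality, each of the two centered averages exceeds $20/\sqrt n$ in absolute value with probability at most $0.01$. Hence, with probability at least $0.95$, we have $a\neq b$ and

$$
\ell_D(f_b)-\ell_D(f_a)\ge\theta r-65/\sqrt n\ge5\alpha. \tag{8}
$$

**Step 4: the market does not notice.** Let $\chi_{ab}(s)$ be the probability that the rule selects $f_a$ from $\{f_a,f_b\}$ on specification $s$, and put $\chi_{aa}=1/2$. Then $\chi_{ab}+\chi_{ba}=1$.

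Let $Y_i=M_{\sigma_i}(\chi_{ab})$, where $\sigma_i$ is the prefix of $D$ of length $i$. Since $a$ and $b$ are exchangeable, $\mathbb EY_0=1/2$. Also $\mathbb EY_n=\mathbb E\chi_{ab}(\mathsf S(D))$.

Let $t$ be the $i$-th step of the block, and let $\sigma=\sigma_{i-1}$. Since $Pu_t=u_t$ and $R_\sigma u_t=0$, we have $\langle u_t,\Gamma_\sigma u_t\rangle\le\tau^2\|u_t\|^2$. Lemma B.1 and (6) give

$$
\mathbb E[Y_i-Y_{i-1}\mid a,b,Z_{<t}]=\mathbb E_{z\sim\nu}[y\tilde u_t(x)M_{\sigma z}(\chi_{ab})]\le8\theta(\tau+\delta)+n^{-4}.
$$

Summing over $i$ yields $\mathbb EY_n\le1/2+17\gamma\le0.55$.

So, with probability at least $0.4$, inequality (8) holds and the market selects $f_b$. The excess loss is always nonnegative, so its expectation is at least $2\alpha$. But given each $(a,b)$, its expectation is at most $\alpha$ by assumption. This is the desired contradiction. □

## B.4. The Proof of the Minimax Theorem

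*Proof of Theorem 3.5.* Only the lower bound remains. Take a private scheme with regret at most $\alpha$ on two-model markets, where $\alpha\ge n^{-1/2}$. It suffices to show that $W_n(\Pi_{\mathcal H}\mathcal F)\le C(\Lambda+\sqrt{\ln n})\alpha$.

We always have $W_n\le2$. The claim is therefore immediate if $n$ is bounded by an absolute constant or if $n^{-1/2}>\gamma/B$.

Otherwise, let $\vartheta_j=2^j/\sqrt n$, and let $J'$ be the largest $j$ with $\vartheta_j\le\gamma/B$. Put $P_j=P_{\vartheta_j}$ and $t_j=70\alpha/\vartheta_j$. One ball of radius $t_0\ge70$ covers $P_0\mathcal F$.

Since $P_j=P_jP_{j-1}$, a cover of $P_{j-1}\mathcal F$ by balls of radius $t_{j-1}=2t_j$ projects to such a cover of $P_j\mathcal F$. In each of these balls, take a maximal $t_j$-separated subset of $P_j\mathcal F$. By Proposition 3.4 and induction, $P_j\mathcal F$ is covered by $\exp(C4^j\ln n)$ balls of radius $t_j$ for every $j\le J'$. Together with (4), this gives an integer $\kappa\le C\ln n$ such that

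$$
h_{\kappa4^j,\,n\kappa4^j}(\Pi_{\mathcal H}\mathcal F)\le70\alpha\sqrt n/2^j\qquad(0\le j\le J').
$$

Now let $1\le k\le n$. If $k<\kappa$, then $\sqrt{k/n}\,h_{k,nk}\le\sqrt\kappa\,\alpha$. Otherwise, take the largest $j\le J'$ with $\kappa4^j\le k$. Monotonicity of the widths gives

$$
\sqrt{k/n}\,h_{k,nk}\le70\alpha\sqrt k/2^j.
$$

If $j<J'$, then $\sqrt k/2^j\le2\sqrt\kappa$. If $j=J'$, then $\sqrt k/2^j\le1/\vartheta_{J'}\le2B/\gamma$. This proves the claim. □

# C. Proofs of the Consequences

## C.1. The Proofs for Independent Records

*Proof of Corollary 3.6.* Bun et al. (2015) prove the following for $\varepsilon\le1$ and $m\ge2n$. Sampling $n$ of $m$ records with replacement and running an $(\varepsilon,\delta)$-private algorithm is $(\varepsilon',4e^{\varepsilon'}n\delta/m)$-private, where $\varepsilon'=6\varepsilon n/m$.

With $m=12n$, the given scheme becomes a $(1,\delta)$-private scheme on $m$ records. Its expected excess loss on those records is exactly the user's expected excess population risk. Apply Theorem 3.5, decreasing $c$ if the supremum defining the regret is not attained. □

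*Proof of Proposition 3.7.* Let $\zeta_j=\mathbb E[yx^j]$. Bessel's inequality gives $\sum_j\|\zeta_j\|^2\le1$. Call $j$ *heavy* if $\|\zeta_j\|\ge\alpha$ and *light* if $\|\zeta_j\|\le\alpha/2$. At most $q=\min\{K,\lceil4/\alpha^2\rceil\}$ indices are not light.

Form $G=\lfloor n/(2b)\rfloor$ groups of $2b$ records, where $b=\lceil C'\sqrt d/\alpha^2\rceil$. In each group, take the inner product of the averages of $yx^j$ over the two halves. The covariance of $yx^j$ is at most $I$, so this statistic has mean $\|\zeta_j\|^2$ and variance at most $2\|\zeta_j\|^2/b+d/b^2$.

The group votes for $j$ if the statistic is at least $\alpha^2/2$. For large $C'$, Chebyshev's inequality shows that it votes for a heavy index with probability at least $0.9$, and for a light index with probability at most $0.1$.

Select $q$ distinct indices by the exponential mechanism on the vote counts, which have sensitivity $1$. Use $\varepsilon=1/(2q)$ each time. For large $C$, the number $G$ is at least a large multiple of $q\ln(nNK)$. Then, except with probability $(nN)^{-4}$, two things hold. First, by Hoeffding's inequality, heavy indices receive at least $0.8G$ votes and light indices at most $0.2G$. Second, no light index is selected while a heavy one remains, since each such selection has probability at most $Ke^{-0.15G/q}$. All heavy indices are then selected.

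Spend the remaining privacy budget on the Gaussian mechanism for the averages of $yx^j$ on the selected backbones, with coordinates clipped at $C\sqrt{\ln(nNdK)}$. This estimates $s_D(f)$ within $\widetilde O(\sqrt{qd}/n)=\widetilde O(\alpha)$ for market models on those backbones.

For the other models, use the estimate $0$. Their scores are averages of i.i.d. sub-Gaussian variables with mean at most $\alpha$ in absolute value, so the error is again $\widetilde O(\alpha)$. The quadratic term and the failure event are handled as in Appendix A. □

## C.2. Computing the Widths

**Lemma C.1.** *Let $\mathcal F$ lie in the unit ball of $\mathcal H$, and put $w_*=\min\{1,\sqrt{k_*/n},\sqrt{d_*}/n\}$.*

*(a) If $\mathcal F$ spans at most $d_*$ dimensions and has an $n^{-1/2}$-net of size $2^{k_*}$, then $W_n(\mathcal F)\le2n^{-1/2}+w_*$.*

*(b) Suppose a random $g\in\mathcal F$ satisfies $\|g\|\ge c_0$ and, for all unit vectors $u\in\mathcal H$,*

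$$
\mathbb E\langle g,u\rangle^2\le C_0/d_*,\qquad\Pr\big[|\langle g,u\rangle|>c_0/2\big]\le2e^{-k_*/C_0}.
$$

*Then $W_n(\mathcal F)\ge c'w_*$, where $c'>0$ depends only on $c_0$ and $C_0$.*

*Proof.* For (a), the width $h_{k,nk}$ is always at most $1$. It is at most $n^{-1/2}$ when $k\ge k_*$, and it is zero when $nk\ge d_*$.

For (b), put $k=\lfloor\min\{n,c_1k_*,c_1d_*/n\}\rfloor$ for a small constant $c_1$. If $k=0$, the term $n^{-1/2}$ in $W_n$ suffices. Otherwise, let $|\mathcal C|\le2^k$ and $\dim V\le nk$. For $g'\in\mathcal C$, let $u_{g'}$ be the normalization of $(I-\Pi_V)g'$, or zero if that vector vanishes. Then

$$
\operatorname{dist}(g-g',V)^2\ge\|g\|^2-\|\Pi_Vg\|^2-\langle g,u_{g'}\rangle^2.
$$

By Markov's inequality and a union bound, both subtracted terms are at most $c_0^2/4$ for all $g'$, except with probability $4C_0c_1/c_0^2+2^{k+1}e^{-k/(c_1C_0)}<1$. Hence $h_{k,nk}\ge c_0/2$. □

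**Table 1.** The four classes have $(k_*,d_*)=(d,d)$, $(s,d)$, $(rd,d^2)$ and $(d,dK)$. Standard volume bounds give $n^{-1/2}$-nets of size $2^{\widetilde O(k_*)}$, so part (a) applies up to logarithms.

For part (b), choose a random support of size $k_*$. In the four cases it consists of all coordinates, $s$ random coordinates, $r$ random rows, and one random backbone. Fill the support with independent signs times $1/(2\sqrt{k_*})$. The resulting head has norm $1/2$ and covariance $I/(4d_*)$. Hoeffding's inequality gives the tail bound. Theorem 3.5 now yields the table.

## C.3. The Proof for ReLU Networks

*Proof of Corollary 4.1.* Identify the fourth Gaussian chaos isometrically with symmetric $4$-tensors, so that $\mathrm{He}_4(\omega\cdot x)/\sqrt{24}$ corresponds to $\omega^{\otimes4}$ for unit $\omega$. The fourth Hermite coefficient of the ReLU is nonzero. The projection of a network onto this chaos is therefore a fixed nonzero multiple of the unit tensor $T=m^{-1/2}\sum_i\omega_i^{\otimes4}$.

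Let $\mathcal H$ be the subspace of traceless tensors. It is an irreducible representation of $SO(d)$, with dimension of order $d^4$. For $N=2$, it satisfies Assumption 3.1 with $\Lambda\le C\ln^2n$.

Its orthogonal complement consists of the tensors $\operatorname{Sym}(I\otimes S)$ with $S$ symmetric. We have

$$
|\langle T,\operatorname{Sym}(I\otimes S)\rangle|\le\|S\|_F,\qquad\|\operatorname{Sym}(I\otimes S)\|^2=\frac{(d+4)\|S\|_F^2+(\operatorname{tr}S)^2}6.
$$

Hence $\|\Pi_{\mathcal H}T\|^2\ge1-6/d\ge1/2$.

Let the $\omega_i$ be the first $m$ columns of a Haar-random matrix in $SO(d)$. By irreducibility, $\Pi_{\mathcal H}T$ has mean zero and covariance at most $I/\dim\mathcal H$.

Changing the four tensor factors one at a time, and using orthonormality, shows that $T$ is $4/\sqrt m$-Lipschitz in the Frobenius norm of the matrix. A $\kappa$-Lipschitz function on $SO(d)$ exceeds its mean by $t$ with probability at most $\exp(-(d-2)t^2/(24\kappa^2))$ (Meckes, 2019, Theorem 5.17).

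Thus Lemma C.1(b) applies to $\Pi_{\mathcal H}\mathcal F$ with $k_*=md$ and $d_*=d^4$, and Theorem 3.5 completes the proof. □
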